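# Uncoupled Gradient Methods for General-Sum Games: The Players' Condition Numbers Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

In most gradient methods for games, each player moves by a preset linear combination of its own past gradients. The optimal rates of such uncoupled methods are known for strongly monotone games and for zero-sum quadratic games. We determine the optimal rate for general-sum $N$-player quadratic games whose Jacobian is only assumed to be nonsingular. If the players have condition numbers $\kappa_1,\dots,\kappa_N$, then for small $\epsilon$ the optimal number of rounds is $\kappa_1\cdots\kappa_N\log(1/\epsilon)$, up to a factor that is polynomial in the dimension for fixed $N$. Games with condition number $\kappa$ therefore have complexity $\kappa^N$, whereas methods that share derivatives between players have complexity $\kappa$. The optimal method is deterministic and independent of the game. It builds one convex merit function per player through nested regularized least-squares problems. A secant version converges globally in smooth nonlinear games with uniformly nonsingular Jacobian.

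## 1 Introduction

We study games in which each of $N\ge2$ players chooses a vector $x_i\in\mathbb R^{n_i}$ to minimize its own cost:

$$
\text{find } x^\star \text{ such that }\quad x_i^\star\in\arg\min_{x_i} f_i(x_i,x^\star_{-i}),\qquad i=1,\dots,N. \tag{1}
$$

A solution is a *Nash equilibrium* (NE). Let $n=\sum_i n_i$ and $F(x)=(\nabla_1f_1(x),\dots,\nabla_Nf_N(x))$. Every NE is a zero of $F$, and the converse holds when each $f_i$ is convex in $x_i$.

In multi-agent learning, a player usually observes only the gradient of its own cost in its own variable. An *uncoupled linear method* plays

$$
x_i^t=x_i^0+\sum_{s<t}\Gamma_i^{t,s}\,\nabla_if_i(x^s), \tag{2}
$$

where the matrices $\Gamma_i^{t,s}\in\mathbb R^{n_i\times n_i}$ are fixed before the game is known. Each evaluation of $F$ is one *round*. The form (2) covers simultaneous and alternating gradient descent, momentum, extragradient, optimism and anchoring, with any preset stepsizes and preconditioners.

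How fast can such a method be when the game is neither monotone nor zero-sum? The basic case is a quadratic game, where $F(x)=J(x-x^\star)$. Write $J_i$ for the block row of player $i$ and $J_{ij}$ for its blocks. Norms are Euclidean or spectral. Given $\kappa_1,\dots,\kappa_N\ge1$, define

$$
\mathcal J=\Big\{J:\ \|J\|\le1,\quad \|e\|^2\le\sum_i\kappa_i^2\|J_ie\|^2\ \text{ for all } e\in\mathbb R^n\Big\},\qquad \Pi=\prod_i\kappa_i .
$$

When every $\kappa_i$ equals $\kappa$, this is the set of all matrices with singular values in $[1/\kappa,1]$. Their eigenvalues may surround the origin.

Let $T^\star(\epsilon)$ be the least $T$ for which one method (2) guarantees $\|x^T-x^\star\|\le\epsilon\|x^0-x^\star\|$, from every start, in every quadratic game with $J\in\mathcal J$. We prove that for all $\epsilon\in(0,1)$,

$$
N(\Pi-1)\log\frac1\epsilon\ \le\ T^\star(\epsilon)\ \le\ n^{c_N}\,\Pi\,\log\frac{2\Pi}{\epsilon}, \tag{3}
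$$

where $c_N$ depends only on $N$. For $\Pi\ge2$ and $\epsilon\le1/\Pi$, the two sides have the same dependence on $\epsilon$ and on every $\kappa_i$, with no logarithmic gap.

We first construct merit functions that the players can work with under (2), each of which bounds its owner's error (§3). These yield the upper bound in (3), together with local convergence in nonlinear games (§4). A secant modification gives global convergence (§5). We then prove the lower bound and show that the exponent $N$ persists when each player's problem is strongly convex (§6).

Our aim is to identify the rate, and the method is not proposed for practical use. It requires a common clock and exact gradients, and we have not optimized $c_N$.

## 2 Related Work

Hart and Mas-Colell (2003) showed that smooth, memoryless, time-invariant uncoupled dynamics cannot stabilize the equilibrium of every game, using a cyclic game of Jordan (1993). Mazumdar et al. (2020) showed that gradient play avoids some nondegenerate equilibria of general-sum games. Memory overcomes particular counterexamples (Shamma and Arslan, 2005). Toonsi and Shamma (2025) stabilize any regular completely mixed equilibrium by higher-order dynamics designed for that game. They also give pairs of games that no single dynamics in their class stabilizes. Hart and Mansour (2010) proved communication lower bounds that are exponential in $N$ for games with exponentially large payoff tables. Our hard games have only $N$ parameters.

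Sharp rates are available under structural assumptions. Azizian et al. (2020) and Ibrahim et al. (2020) treat strongly monotone and bilinear games, among others. In a zero-sum quadratic game, a sign change makes the Jacobian symmetric. Shugart and Altschuler (2025a,b) exploit this to obtain optimal rates from signed stepsizes. Our lower bounds use the polynomial method for oblivious algorithms, as in Arjevani and Shamir (2016), on a Jordan-type cycle.

A different approach is to descend a merit function such as $\|F\|^2$ (Mescheder et al., 2017; Balduzzi et al., 2018). Raghunathan et al. (2019) introduced a gradient-based Nikaido–Isoda merit function, showed that it is convex in every quadratic game, and replaced its Hessian-vector products by secants. We also use convex quadratic merit functions and secants. With Chebyshev acceleration, descent on $\|F\|^2$ takes $O(\max_i\kappa_i\log(1/\epsilon))$ steps. These methods are coupled, because each player's update involves derivatives of the other players' costs.

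Passing signals through the system being controlled is a classical device in decentralized control of a known plant (Corfmat and Morse, 1976; Anderson and Moore, 1981). In our setting the strengths of the links between players are unknown and may be arbitrarily small. We know of no earlier determination of the optimal rate of (2) under nonsingularity alone.

## 3 Uncoupled Merit Functions

Throughout §3 and Theorem 2, $F(x)=J(x-x^\star)$ with $J\in\mathcal J$. Symmetry of the blocks $J_{ii}$ is never used. Let $E_j\in\mathbb R^{n\times n_j}$ be the embedding of block $j$.

We write $a\lesssim b$ if $a\le n^{c}b$ for some $c$ depending only on $N$, and $a\asymp b$ if $a\lesssim b\lesssim a$. These bounds are uniform in $J$, in the $\kappa_i$, and in all vector arguments. Every matrix constructed below has $\lesssim1$ rows and columns.

### 3.1 Gradient Differences as Relays

Player $i$ *holds* a number if that number is a preset linear combination of entries of the gradients that $i$ has observed. By (2), a player can displace its action from $x_i^0$ by any vector of numbers that it holds.

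Let $p(J)$ be a polynomial in the entries of $J$. We say that $p$ has *type $(i,j)$* and *cost* at most $T$ if, whenever player $j$ holds a number $s$, there are $T$ further rounds after which player $i$ holds $p(J)s$.

A matrix has type $(i,j)$ if all its entries do, and its cost is the largest cost of an entry. In particular, **transposition preserves type and cost**. An $n\times n$ matrix is *admissible* if its $(i,j)$ block has type $(i,j)$ for all $i,j$.

**Lemma 1.**

(a) Constants have type $(i,i)$ and cost $0$, and the zero polynomial has every type. The block $J_{ij}$ has type $(i,j)$ and cost $1$.

(b) Linear combinations preserve type. A product of polynomials of types $(i,j)$ and $(j,l)$ has type $(i,l)$. In both cases the costs add.

(c) Let $G$ be an $m\times m$ matrix of type $(k,k)$ and cost $T$, and let $\phi$ be a fixed univariate polynomial. Then $\phi(G)$ has type $(k,k)$ and cost at most $m^2T\deg\phi$.

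(d) If $Q$ is admissible with cost $T$, then some method (2) maps the error $e=x^0-x^\star$ to $(I-QJ)e$ in $n^2T+1$ rounds.

*Proof.* (a) Player $j$ adds $s$ to coordinate $b$ of $x_j^0$, and all other players play their initial actions. Entry $a$ of $\nabla_if_i(x)-\nabla_if_i(x^0)$ is then $(J_{ij})_{ab}\,s$. The other claims are immediate.

(b) Run the procedures one after another.

(c) Multiplying a held vector by $G$ takes $m^2T$ rounds. Start from $s$ times a coordinate vector, multiply $\deg\phi$ times, and combine the results.

(d) After one round, player $j$ holds the entries of $J_je$. Applying each entry of $Q$ gives player $i$ the vector $(QJe)_i$, which it subtracts from $x_i^0$. ∎

The next lemma expresses the value of a regularized least-squares problem, up to a constant factor, as a squared norm. Its cost is linear in the regularization scale $K$.

**Lemma 2.** Let $K\ge1$. Let $H$ have type $(k,k)$ and cost $T$, with $\|H\|\lesssim1$ on $\mathcal J$. There is a matrix $A$ of type $(k,k)$ and cost $\lesssim KT$ such that, for all $r$,

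$$
\|Ar\|^2\ \asymp\ r^\top(HH^\top+K^{-2}I)^{-1}r\ =\ \min_z\big\{K^2\|r-Hz\|^2+\|z\|^2\big\}.
$$

*Proof.* The equality is the usual ridge regression formula. Fix a bound $R\ge\|H\|$, valid on all of $\mathcal J$, with $1\le R\lesssim1$. Let $\delta=1/(KR)$ and $m=\lceil2/\delta\rceil$. With $\mathcal T_m$ the Chebyshev polynomial, define $\phi$ by

$$
1-(s+K^{-2})\phi(s)=\frac{\mathcal T_m(1-2s/R^2)}{\mathcal T_m(1+2\delta^2)} .
$$

The right side equals $1$ at $s=-K^{-2}$, so $\phi$ is a polynomial of degree $m-1\lesssim K$. The denominator is at least $\frac12(1+2\delta)^m\ge\frac12e^{m\delta}\ge2$. Hence $(s+K^{-2})\phi(s)\in[\frac12,\frac32]$ for $s\in[0,R^2]$. Put

$$
A=\begin{bmatrix}K^{-1}I\\ H^\top\end{bmatrix}\phi(HH^\top).
$$

Then $A^\top A=(HH^\top+K^{-2}I)\,\phi(HH^\top)^2$, which lies between $\frac14$ and $\frac94$ times $(HH^\top+K^{-2}I)^{-1}$. Lemma 1 gives the type and the cost. ∎

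### 3.2 An Initial Merit System

A *merit system* consists of:

- matrices $M_i=P_iJ$, where $P_iE_j$ has type $(i,j)$ for every $j$;
- column vectors $c_{ij}$ of type $(i,j)$.

Its cost is the largest cost of the $P_i$ and $c_{ij}$, taken to be at least $1$. By Lemma 1, $M_iE_j$ also has type $(i,j)$. Write

$$
\mu_i(e)=\|M_ie\|,\qquad b_{ij}=\|c_{ij}\|.
$$

The convex quadratic $\mu_i(x-x^\star)^2=\|P_iF(x)\|^2$ is the merit function of player $i$. The number $b_{ij}$ is the strength of the channel from $j$ to $i$.

A *chain from $i$* is a sequence of players $\gamma=(v_0,\dots,v_m)$ with $v_0=i$ and $m\ge0$. Repetitions are allowed. Set $K_i=8N^2\kappa_i$. For a set $S$ of players, define

$$
w(\gamma,e)=b_{v_0v_1}\cdots b_{v_{m-1}v_m}\,\mu_{v_m}(e),\qquad
K_S(\gamma)=\prod_{v\in S\cap\{v_0,\dots,v_m\}}K_v .
$$

Each player is counted at most once in $K_S(\gamma)$. We call the system *$S$-valid* if the following hold for all $J\in\mathcal J$, all indices and all $e$.

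- **(M1)** $b_{ii}\asymp1$ and $b_{ij}b_{jl}\lesssim b_{il}$.
- **(M2)** $\|M_iE_j\|\lesssim b_{ij}$.
- **(M3)** $b_{ij}\,\mu_j(e)\lesssim\mu_i(e)$.
- **(M4)** Some chain $\gamma$ from $i$, of length bounded in terms of $N$, satisfies $\|e_i\|\lesssim K_S(\gamma)\,w(\gamma,e)$.

The chain in (M4) may depend on $J$ and $e$. It appears only in the analysis. The set $S$ lists the players whose condition numbers are still present in the error bound.

**Lemma 3.** There is a $\{1,\dots,N\}$-valid merit system with cost $\lesssim1$ and all $b_{ij}\lesssim1$.

*Proof.* Let $c_{ii}=1$. For $i\ne j$, let $c_{ij}$ stack the vectors

$$
\operatorname{vec}J_{v_0v_1}\otimes\cdots\otimes\operatorname{vec}J_{v_{m-1}v_m}
$$

over all chains from $i$ to $j$ without repetitions. Let $P_i$ stack the matrices $c_{ij}\otimes E_j^\top$ over $j$. Lemma 1 gives the types and the cost, and

$$
\mu_i(e)^2=\sum_jb_{ij}^2\|J_je\|^2 .
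$$

All blocks of $J$ have norm at most $1$, so deleting a loop from a chain does not decrease $\prod_r\|J_{v_{r-1}v_r}\|$. Thus $b_{ij}$ is $\asymp$ the maximum of this product over all chains from $i$ to $j$. This gives (M1) and $\|J_{ij}\|\le b_{ij}\lesssim1$. Properties (M2) and (M3) then follow from the formula for $\mu_i$.

For (M4), let $\pi_{ij}$ be the maximum, over chains from $i$ to $j$, of

$$
\prod_{r=1}^m\min\{1,\ K_{v_{r-1}}\|J_{v_{r-1}v_r}\|\}.
$$

Then $\pi_{ii}=1$ and $\pi_{ij}\pi_{jl}\le\pi_{il}$, and the maximum is attained by a chain without repetitions.

Let $\tilde J$ have block rows $\kappa_jJ_j$, so that $\|\tilde J^{-1}\|\le1$. Split $\tilde J=B+W$, where $W$ consists of the blocks with $K_j\|J_{jh}\|<1$. Then $\|W_{jh}\|\le\pi_{jh}/(8N^2)$. It follows that $\|W\|\le\frac12$ and $\|B^{-1}\|\le2$. Since $B^{-1}$ is a polynomial in $B$, its $(l,j)$ block vanishes unless $\pi_{lj}=1$. The identity $e=B^{-1}(\tilde Je-We)$ therefore gives

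$$
\|e_l\|\le2\sum_{j:\ \pi_{lj}=1}\Big(\kappa_j\|J_je\|+\frac1{8N^2}\sum_h\pi_{jh}\|e_h\|\Big).
$$

Fix $i$, and let $a=\max_l\pi_{il}\|e_l\|$ and $g=\max_j\pi_{ij}\kappa_j\|J_je\|$. Multiplying the last inequality by $\pi_{il}$ and maximizing over $l$ yields $a\le2Ng+a/4$. Hence, for some $j$,

$$
\|e_i\|\le a\le3Ng\le\pi_{ij}K_j\,\mu_j(e).
$$

A chain without repetitions that attains $\pi_{ij}$ now satisfies (M4). ∎

### 3.3 Removing One Condition Number

The following lemma is the main step. Player $k$ passes from its merit function to a Moreau envelope, taken over the displacements that $k$ can induce through its outgoing channels. It also amplifies each incoming channel, but only until the round trip through that channel has strength of order one. This cap keeps the later least-squares problems bounded.

**Lemma 4.** Suppose an $S$-valid system has cost $T$, and let $k\in S$. Then there is an $(S\setminus\{k\})$-valid system with cost $\lesssim K_kT$ and strengths $b'_{ij}\lesssim K_kb_{ij}$.

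*Proof.* Write $K=K_k$.

*The envelope.* Let $V$ be block diagonal, with $j$-th block $c_{jk}^\top\otimes I_{n_j}$. By (M1) and (M2),

$$
\|(Vz)_j\|\le b_{jk}\|z\|,\qquad \mu_j(Vz)\lesssim b_{jk}\|z\|. \tag{4}
$$

The matrix $H=M_kV$ has type $(k,k)$, cost $\lesssim T$ and norm $\lesssim1$. Lemma 2 gives a matrix $A$ with $\|AM_ke\|\asymp\zeta(e)$, where

$$
\zeta(e)^2=\min_z\big\{K^2\mu_k(e-Vz)^2+\|z\|^2\big\}.
$$

For a given $e$, let $z$ be the minimizer and let $y=e-Vz$. Then

$$
K\mu_k(y)\le\zeta(e),\qquad\|z\|\le\zeta(e). \tag{5}
$$

*The channels.* For each $j$, the matrix $H_j=c_{kj}c_{jk}^\top$ has type $(k,k)$ and norm $b_{kj}b_{jk}\lesssim1$. Let $A_j$ be the matrix that Lemma 2 gives for $H_j$, and put $\tilde c_j=A_jc_{kj}$. This vector has type $(k,j)$. Since $H_jH_j^\top c_{kj}=b_{kj}^2b_{jk}^2\,c_{kj}$,

$$
\tilde b_j:=\|\tilde c_j\|\asymp\min\{Kb_{kj},\ 1/b_{jk}\}, \tag{6}
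$$

where $1/0=\infty$.

*The new system.* Define

$$
P_i'=\begin{bmatrix}P_i\\ c_{ik}\otimes AP_k\end{bmatrix},\qquad
c'_{ij}=\begin{bmatrix}c_{ij}\\ c_{ik}\otimes\tilde c_j\end{bmatrix}.
$$

These have the required types and cost $\lesssim KT$. Moreover,

$$
\mu_i'\asymp\mu_i+b_{ik}\zeta,\qquad b'_{ij}\asymp b_{ij}+b_{ik}\tilde b_j\lesssim Kb_{ij}. \tag{7}
$$

*Property (M1).* By (6), $\tilde b_jb_{jk}\lesssim1$. By (6) and (M1), we also have $\tilde b_jb_{jl}\lesssim Kb_{kl}$ and $\tilde b_jb_{jl}b_{lk}\lesssim1$. Together these give $\tilde b_jb_{jl}\lesssim\tilde b_l$. Expanding with (7) now yields $b'_{ii}\asymp1$ and

$$
b'_{ij}b'_{jl}\lesssim b_{il}+b_{ik}\tilde b_l\asymp b'_{il}.
$$

*Property (M2).* Let $e=E_ju$. The choice $z=0$ gives $\zeta(e)\lesssim Kb_{kj}\|u\|$. If $b_{jk}>0$, the equation $Vz=e$ has a solution of norm $\|u\|/b_{jk}$, so $\zeta(e)\le\|u\|/b_{jk}$. Thus $\zeta(e)\lesssim\tilde b_j\|u\|$, and (7) gives the claim.

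*Property (M3).* By (M3) and (4)–(6),

$$
\tilde b_j\mu_j(e)\le\tilde b_j\mu_j(y)+\tilde b_j\mu_j(Vz)\lesssim K\mu_k(y)+\|z\|\lesssim\zeta(e).
$$

Expanding with (7) gives $b'_{ij}\mu'_j\lesssim\mu_i+b_{ik}\zeta\asymp\mu_i'$.

*Property (M4).* By (4), (5) and (7),

$$
\|e_i-y_i\|\lesssim\mu'_i(e),\qquad \mu_j(y)\lesssim\mu_j'(e),\qquad K\mu_k(y)\lesssim\mu_k'(e). \tag{8}
$$

The first of these bounds is the new weight of the one-element chain $(i)$. It therefore suffices to bound $\|y_i\|$ by a chain, and then to take the better of the two chains.

Let $\gamma=(v_0,\dots,v_m)$ be the chain that (M4) provides for $y$ in the old system. If $\gamma$ avoids $k$, the same chain works, by (8) and $b'\ge b$.

Otherwise, fix $s$ with $v_s=k$. Call a player $v$ *saturated* if $Kb_{kv}b_{vk}\ge1$. By (6) and (7),

$$
b'_{kv}b'_{vk}\gtrsim1\ \text{ if $v$ is saturated},\qquad b'_{kv}\gtrsim Kb_{kv}\ \text{ otherwise}. \tag{9}
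$$

So a chain can visit a saturated player and return to $k$ at no loss. There are two cases.

- Suppose some unsaturated player follows position $s$, and let $v_t$ be the first one. Replace the segment $(k,v_{s+1},\dots,v_t)$ by $(k,v_{s+1},k,\dots,k,v_{t-1},k,v_t)$. By (9) and (M1), the product of the new strengths along this segment is
$$
\gtrsim Kb_{kv_t}\gtrsim K\,b_{kv_{s+1}}\cdots b_{v_{t-1}v_t}.
$$

- Suppose all players after position $s$ are saturated. This includes the case $s=m$. Replace the tail by $(k,v_{s+1},k,\dots,v_m,k)$. By (9), (8) and (M3), the new weight of the tail is
$$
\gtrsim\mu_k'(e)\gtrsim K\mu_k(y)\gtrsim K\,b_{kv_{s+1}}\cdots b_{v_{m-1}v_m}\,\mu_{v_m}(y).
$$

In both cases, the new chain $\gamma'$ visits the same players as $\gamma$ and is at most twice as long. Its weight in the new system satisfies $w'(\gamma',e)\gtrsim K\,w(\gamma,y)$. Hence

$$
\|y_i\|\lesssim K_S(\gamma)\,w(\gamma,y)\lesssim K_{S\setminus\{k\}}(\gamma')\,w'(\gamma',e). \qquad ∎
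$$

We can now give each player an error bound that contains no condition number.

**Theorem 1.** There is a merit system of cost $\lesssim\Pi$ that satisfies (M1), (M2), $b_{ij}\lesssim\Pi$, and

$$
\|e_i\|\lesssim\mu_i(e)\qquad\text{for all } i,\ e \text{ and } J\in\mathcal J. \tag{10}
$$

*Proof.* Start from Lemma 3 and apply Lemma 4 for $k=1,\dots,N$. There are $N$ applications, so all implicit exponents and chain lengths depend only on $N$. The result is $\emptyset$-valid, with cost and strengths $\lesssim\prod_kK_k\lesssim\Pi$. Applying (M3) along the chain in (M4) gives (10). ∎

## 4 Algorithm for Quadratic Games

The players are now eliminated one at a time. Player $k$ runs gradient descent on its own merit function while players $1,\dots,k-1$ respond. By (10), each of these problems is well conditioned.

**Theorem 2.** There is a method (2) with $\lesssim\Pi$ rounds whose error map $Y=Y(J)$ satisfies

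$$
\|Y^m\|\lesssim\Pi\,2^{-m}\qquad\text{for all } m\ge1 \text{ and } J\in\mathcal J .
$$

Consequently, $T^\star(\epsilon)\le n^{c_N}\Pi\log(2\Pi/\epsilon)$.

*Proof.* Take the system of Theorem 1, and let $\eta\in(0,1/3]$. No implicit constant below depends on $\eta$. We construct matrices $Y_0=I,Y_1,\dots,Y_N$ with the following properties.

1. $Y_k=I-Q_kJ$, where $Q_k$ is admissible and has cost $\lesssim\Pi\log^k(1/\eta)$.
2. $E_i^\top Y_k=E_i^\top$ for $i>k$.
3. $\|(Y_k)_{ij}\|\lesssim b_{ij}$ for all $i,j$, and $\|(Y_k)_{ij}\|\lesssim\eta\,b_{ij}$ for $j\le k$.

All three hold for $k=0$. Given $Y_{k-1}$, let $G=M_kY_{k-1}E_k$. This matrix has type $(k,k)$. Property 3, (M1) and (M2) give $\|G\|\lesssim1$. By property 2, block $k$ of $Y_{k-1}E_ku$ equals $u$, so (10) gives $\|Gu\|\gtrsim\|u\|$. Thus the singular values of $G$ lie in $[1/C,C]$ for a fixed $C\lesssim1$.

Let $\ell=\lceil C^4\log(1/\eta)\rceil$. The matrix

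$$
L=C^{-2}\sum_{t<\ell}(I-C^{-2}G^\top G)^t\,G^\top
$$

represents $\ell$ steps of gradient descent on the least-squares problem with matrix $G$. It has type $(k,k)$ and satisfies $\|I-LG\|\le\eta$ and $\|L\|\le C$. Define

$$
Y_k=(I-Y_{k-1}E_kLM_k)\,Y_{k-1}. \tag{11}
$$

Property 1 follows from Lemma 1, with

$$
Q_k=Q_{k-1}+Y_{k-1}E_kLP_k(I-JQ_{k-1}).
$$

Property 2 holds because $E_i^\top Y_{k-1}E_k=0$ for $i>k$.

For property 3, (M1) shows that a product of two matrices with block norms $\lesssim b_{ij}$ again has block norms $\lesssim b_{ij}$. By (M2), $E_kLM_k$ is such a matrix. Hence (11) gives the first bound, and also the second bound for $j<k$. For $j=k$, use $Y_kE_k=Y_{k-1}E_k(I-LG)$.

Now let $Y=Y_N$. For some $C_1$ with $2\le C_1\lesssim1$,

$$
\|Y_{ij}\|\le C_1\eta\,b_{ij},\qquad\sum_jb_{ij}b_{jl}\le C_1b_{il}.
$$

By induction on $m$, $\|(Y^m)_{ij}\|\le(C_1^2\eta)^mb_{ij}$. Choose $\eta=1/(2C_1^2)$. Since $b_{ij}\lesssim\Pi$, this proves the bound on $\|Y^m\|$.

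By Lemma 1(d), one application of $Y$ takes $\lesssim\Pi$ rounds. Restarting a method (2) from its output gives another method of the form (2). Repeating it $m\lesssim\log(2\Pi/\epsilon)$ times proves the last claim. ∎

The same periodic method applies near an equilibrium of a nonlinear game.

**Corollary 1.** Suppose that $F$ is continuously differentiable near a zero $x^\star$, and that its Jacobian $J$ at $x^\star$ lies in $\mathcal J$. From any start close enough to $x^\star$, the restarted method of Theorem 2 converges to $x^\star$. Its asymptotic contraction factor is at most $1/2$ per period of $\lesssim\Pi$ rounds.

*Proof.* One period defines a continuously differentiable map that fixes $x^\star$. By the chain rule, its derivative there is $Y(J)$, whose spectral radius is at most $1/2$ by Theorem 2. ∎

## 5 Modified Algorithm for Nonlinear Games

For global convergence, we use Theorem 2 as the linear solver in a damped inexact Newton method (Dembo et al., 1982). As in Jacobian-free Newton methods (Brown and Saad, 1990), each product with the Jacobian $J(x)$ is replaced by a secant:

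$$
J(x)v\approx\frac{F(x+hv)-F(x)}h . \tag{12}
$$

Each player can form its own block of (12).

**Theorem 3.** Suppose that $J(x)\in\mathcal J$ for all $x$, that $J(\cdot)$ is $\rho$-Lipschitz, and that $\|F(x^0)\|\le g_0$. Let $\kappa=\max_i\kappa_i$. There is a method (2), depending only on the $n_i$, the $\kappa_i$, $\rho$ and $g_0$, that reaches $\|F(x)\|\le\epsilon$ for any $\epsilon\in(0,g_0)$ within

$$
\lesssim\ \Pi\log(2\Pi)\Big(1+\rho\kappa^2g_0+\log\frac{g_0}\epsilon\Big)
$$

rounds. Its iterates converge to a zero of $F$. This zero is an NE if each $f_i$ is convex in $x_i$.

*Proof.* At the current point $x$, let $r=F(x)$ and $J=J(x)$, and suppose that $\|r\|\le g_0$. Note that $\|J^{-1}\|\le\kappa$. Apply Theorem 2 to the field $v\mapsto r+Jv$, starting from $v=0$, with accuracy $1/(8\kappa)$. After $\lesssim\Pi\log(2\Pi)$ products with $J$, it returns a vector $d$ with $\|d+J^{-1}r\|\le\|r\|/8$.

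Run the same recursion using (12), and call its output $\hat d$. Each secant has norm at most $\|v\|$ and differs from $Jv$ by at most $\rho h\|v\|^2/2$. The recursion is finite and has fixed coefficients. By induction over its rounds, there is therefore a constant $\Lambda$, depending only on those coefficients, such that every probe satisfies $\|v\|\le\Lambda\|r\|$ and

$$
\|\hat d-d\|\le\Lambda\rho h\|r\|^2 .
$$

Fix $h>0$ with $\Lambda\rho hg_0\le1/8$. Then $\|r+J\hat d\|\le\|r\|/4$ and $\|\hat d\|\le\frac54\kappa\|r\|$. For $\alpha\in(0,1]$, Taylor's theorem gives

$$
\|F(x+\alpha\hat d)\|\le\Big(1-\tfrac34\alpha+\rho\kappa^2\alpha^2\|r\|\Big)\|r\| .
$$

Use the preset stepsizes

$$
\alpha_m=\min\Big\{1,\frac1{4\rho\kappa^2g_m}\Big\},\qquad g_{m+1}=\Big(1-\frac{\alpha_m}2\Big)g_m .
$$

By induction, the residual after $m$ Newton steps is at most $g_m$. While $\alpha_m<1$, each step lowers $g_m$ by $1/(8\rho\kappa^2)$. Afterwards, each step halves it. This gives the bound on the number of rounds. The step lengths are summable and the probes tend to zero, so all iterates converge to a zero of $F$. ∎

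## 6 Lower Bounds

The rate lower bounds rest on a classical consequence of Chebyshev's extremal inequality.

**Lemma 5.** Let $\Delta,\epsilon\in(0,1)$ and $R>0$. Suppose a real polynomial $p$ satisfies $p(0)=1$ and $|p(w)|\le\epsilon$ for $\Delta R\le|w|\le R$. Then $\deg p\ge(1/\Delta-1)\log(1/\epsilon)$.

*Proof.* Rescale so that $R=1$. The even part of $p$ is $q(w^2)$, where $q$ has degree $m\le\frac12\deg p$. We have $q(0)=1$ and $|q|\le\epsilon$ on $[\Delta^2,1]$. Hence

$$
1\le\epsilon\,\mathcal T_m\Big(\frac{1+\Delta^2}{1-\Delta^2}\Big)\le\epsilon\Big(\frac{1+\Delta}{1-\Delta}\Big)^m\le\epsilon\exp\Big(\frac{2m\Delta}{1-\Delta}\Big). \qquad ∎
$$

### 6.1 Cyclic Games

In a cycle of players, a player's action affects its own later gradients only through the product of all the couplings.

**Theorem 4.** For all $n_i$ and $\kappa_i$, and all $\epsilon\in(0,1)$,

$$
T^\star(\epsilon)\ge N(\Pi-1)\log(1/\epsilon).
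$$

The bound already holds for games in which each $f_i$ is convex in $x_i$. It also holds when the coefficients in (2) are random and independent of the game, and the error is measured in expectation.

*Proof.* We may assume that $\Pi>1$. Let $\xi_i$ be the first coordinate of $x_i$, with $\xi_0=\xi_N$. Consider the costs

$$
f_i(x)=\beta_i\,\xi_i\,\xi_{i-1}+\tfrac12\big(\|x_i\|^2-\xi_i^2\big).
$$

If $1/\kappa_i\le|\beta_i|\le1$ for all $i$, then $J\in\mathcal J$ and the unique NE is $0$. Start with $\xi_1=1$ and all other coordinates zero. Let $w=\beta_1\cdots\beta_N$.

We claim that every entry of $x_i^t$ has total degree at most $t$ in $\beta$, and equals $\beta_2\cdots\beta_i$ times a polynomial in $w$. The product is empty for $i=1$. The claim holds at $t=0$. If it holds up to time $t$, then $\beta_i\xi_{i-1}^t$ has the form required for player $i$ and has degree at most $t+1$. The other entries of $\nabla_if_i(x^t)$ are entries of $x_i^t$. So (2) preserves the claim.

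It follows that $\xi_1^T=p(w)$ with $\deg p\le T/N$. At $\beta=0$ every gradient vanishes, so $p(0)=1$. The admissible couplings realize every $w$ with $1/\Pi\le|w|\le1$, and accuracy $\epsilon$ forces $|p(w)|\le\epsilon$ there. Lemma 5 gives the bound.

For random coefficients, apply Lemma 5 to $\mathbb E\,p$. The coefficients of $p$ are integrable by Lagrange interpolation at admissible values of $w$. ∎

### 6.2 Strongly Convex Players

In the games of Theorem 4, each player is indifferent along one coordinate at the equilibrium. The exponent $N$ does not depend on this feature.

**Theorem 5.** Let $n_i=1$ and $\kappa_i=\kappa\ge4$ for all $i$, and let $\epsilon<1/(2N)$. Consider only the quadratic games with $J\in\mathcal J$ in which each $f_i$ is $(1/\kappa)$-strongly convex in $x_i$. Any method (2) with accuracy $\epsilon$ on these games needs

$$
T\ge\Big(\frac14\Big(\frac\kappa4\Big)^N-1\Big)\log\frac1{2N\epsilon}.
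$$

*Proof.* Take $f_i=x_i^2/(2\kappa)+\beta_ix_ix_{i-1}$, with indices modulo $N$, and let $w=\prod_i\beta_i$. Let $Y$ be the error map after $T$ rounds.

The coefficients of the method commute with diagonal matrices, so $Y(DJD^{-1})=DY(J)D^{-1}$ for every invertible diagonal $D$. Any two of these Jacobians with the same $w\neq0$ are diagonally similar. Hence $1-\det(I-Y)$ is a polynomial $p(w)$. Its total degree in $\beta$ is at most $NT$, so $\deg p\le T$.

At $w_0=(-1/\kappa)^N$ the Jacobian is singular. An error in its kernel is left unchanged by the method, so $p(w_0)=1$.

If all $|\beta_i|$ equal a common value in $[2/\kappa,1/2]$, the singular values of $J$ lie in $[1/\kappa,1]$. Therefore

$$
|p(w)|\le(1+\epsilon)^N-1\le2N\epsilon\qquad\text{for }(2/\kappa)^N\le|w|\le2^{-N}.
$$

This range contains every $w$ with $2(2/\kappa)^N\le|w-w_0|\le2^{-N-1}$. Apply Lemma 5, centered at $w_0$, with $\Delta=4(4/\kappa)^N$. If $\Delta\ge1$, there is nothing to prove. ∎

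### 6.3 Two-Player Games

The results also show how the rate depends on the shape of the coefficient matrices.

**Corollary 2.** Let $N=2$, $n_1=n_2=d\ge2$, $\kappa_1=\kappa_2=\kappa\ge2$ and $\epsilon\le1/\kappa$. With constants depending only on $d$, the optimal number of rounds is as follows.

| Coefficients $\Gamma_i^{t,s}$ | Optimal number of rounds |
|---|---|
| arbitrary matrices | $\Theta(\kappa^2\log(1/\epsilon))$ |
| diagonal matrices | $\Theta(\kappa^{2d}\log(1/\epsilon))$ |
| multiples of the identity | no finite number suffices |

*Proof.* The first row is (3).

For the second row, regard each coordinate as a separate player. This leaves $\mathcal J$ unchanged, so Theorem 2 gives the upper bound. For the lower bound, take the game of Theorem 4 on $2d$ scalar players. Assign the odd coordinates to one player and the even coordinates to the other, and sum the corresponding costs. The field $F$ does not change.

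For the third row, identify the first two coordinates of $x_i$ with a number $z_i\in\mathbb C$. Using the real inner product, take $f_1=\langle z_1,wz_2\rangle$ and $f_2=\langle z_2,z_1\rangle$. Add to each cost half the squared norm of that player's remaining coordinates. For $|w|=1$, the Jacobian is orthogonal and lies in $\mathcal J$.

Start with $z_1=1$ and all other coordinates zero. Then $z_1^T=p(w)$ for a polynomial $p$ with $p(0)=1$. By the maximum modulus principle, $|p(w)|\ge1$ somewhere on the unit circle. ∎

## 7 Conclusions

For uncoupled linear methods in nonsingular general-sum quadratic games, the optimal rate is governed by the product of the players' condition numbers. Methods that share derivatives pay only for the largest one. A cycle of players forces the product, and nested envelopes of the players' merit functions attain it without knowledge of who interacts with whom.

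The lower bounds use the fact that the coefficients are preset. They do not cover adaptive rules such as Adam, or unrestricted rules under which players could encode their costs in their actions. The best dependence on the dimension remains open, as does the effect of gradient noise.
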